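# The Price of Selecting a Smoother by Its Loss: Sharp Bounds for the Loss Rank Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Loss Rank Principle (LoRP) of Hutter and Tran judges a regressor only by its training loss on observed and fictitious responses. We determine the cost of this restriction in fixed-design regression with squared loss. The candidates are local averages or symmetric shrinkage matrices of bounded norm that satisfy two trace conditions. The noise is independent, sub-Gaussian and of constant variance, and the signal-to-noise ratio is of order one. Let $R^*$ be the total risk of the best candidate in units of the noise variance, with $1\ll R^*\ll n$. We show that every rule that sees only the losses can be forced to incur risk $R^*\log(n/R^*)$. On any polynomially long list of candidates, LoRP incurs at most $1+o(1)$ times this risk, with probability tending to one. So LoRP is asymptotically minimax among loss-based rules, including the constant. For a clustered design on the line, LoRP pays the full factor even when it only has to choose $k$ in $k$ nearest neighbor regression. On the periodic one-dimensional grid, with a non-constant $C^2$ target, its risk ratio converges to about $1.34$.

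**Contents**

1. Introduction
2. LoRP for Smoothers
3. A Lower Bound for All Loss-Based Rules
4. Optimality of LoRP among Loss-Based Rules
5. Nearest Neighbors Regression
6. Conclusion and Outlook

**Keywords.** Model selection, loss rank principle, linear smoothers, lower bounds, oracle inequality, k nearest neighbors.

## 1 Introduction

**Smoothing.** We observe noisy values $y=f+\epsilon$ of a function at $n$ fixed points, and estimate $f$ by $My$ for some matrix $M$. Least squares, splines, kernel regression and $k$ nearest neighbors (kNN) are all of this kind. Each has a tuning parameter, so one has to pick a matrix from a list $\mathcal M$. The benchmark is the smallest risk $R^*$ in the list, which we measure in units of the noise variance.

**Selection by loss rank.** LoRP [Hut07, HT10] measures the volume of the responses that a regressor fits at least as well as the observed ones, and selects the regressor of smallest volume. Hutter and Tran show that LoRP is consistent for variable selection. With a special choice of its regularization parameter they obtain asymptotic efficiency [HT10, Thms. 13, 14]. Both results concern orthogonal projections. For kNN, the example that motivates the principle, they report a simulation and compute the complexity term on a grid, but give no risk bound. We ask how good such a bound can be, for LoRP or for any other rule that uses the same information.

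**Main idea.** The loss function $y'\mapsto\|y'-My'\|^2$ determines the squared bias of $M$, which is its value at $f$. It does not determine the variance. We give two local averages that have the same loss on every data set and whose variances differ by a logarithmic factor. A rule that sees only losses cannot tell them apart.

The harder part is to show that nothing worse can happen. We prove that the regularized determinant in LoRP accounts for essentially the whole variance of every local average. This needs an argument because a local average may be far from a normal matrix. Its nonnegative weights constrain the ordinary determinant, whereas regularization acts on singular values. We connect the two through a subharmonic function.

**Main results.** We work under Assumptions (A) and (S) of Section 2, with polynomially many candidates and $1\ll R^*\ll n$. The following statements hold with probability tending to one.

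- Every loss-based rule can be forced to have risk at least $R^*\log(n/R^*)$ (Theorem 6, Corollary 10).
- LoRP has risk at most $(1+o(1))R^*\log(n/R^*)$, also on lists that mix different kinds of smoothers (Theorem 9).
- LoRP attains this bound on the kNN class alone, for a suitable design on the line (Theorem 12).
- On the periodic one-dimensional grid, for every non-constant $C^2$ target, LoRP takes about $1.40$ times the optimal number of neighbors and has about $1.34$ times the optimal risk (Theorem 13).

**Related ideas.** Later work on LoRP treats variable selection along the Lasso path [Tra10], and classification and unsupervised learning [TH10]. We know of no earlier risk bound for LoRP with non-projective smoothers.

Criteria that inspect $M$ itself can be efficient. Li [Li87] proved this for Mallows' $C_L$ and generalized cross-validation under regularity conditions. For Gaussian noise of known variance and matrices of bounded norm, $C_L$ satisfies an oracle inequality with leading constant $1+\eta$ and remainder of order $\eta^{-1}\log|\mathcal M|$ [Bel18, Prop. 3.1]. The logarithmic factor is therefore the price of looking only at losses. Wahba [Wah85] showed that a different determinant criterion, generalized maximum likelihood, can be inefficient for splines.

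We borrow three ideas. The lower bound uses Helmert's classical decomposition of a sum of squares into recursive residuals [BDE75]. The logarithm it produces is familiar from predictive least squares [Wei92]. Our trace conditions and the passage to a smoother of trace zero follow Li [Li85, Li87]. The complex-analytic step is the two-constants argument of potential theory [Ran95].

**Contents.** Section 2 states the assumptions and reduces LoRP to a deterministic criterion. Section 3 proves the general lower bound, and Section 4 the matching upper bound. Section 5 treats kNN. Section 6 discusses the assumptions and what remains open.

## 2 LoRP for Smoothers

After fixing the setting and giving examples, we show that LoRP nearly minimizes a population version of the loss rank.

**Setup and notation.** Let $y=f+\epsilon\in\mathbb R^n$. Rescaling $y$ does not change the choice made by LoRP, so we take the noise variance to be 1. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For an $n\times n$ matrix $M$ let

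$$\mathrm{Loss}_M(y)=\|y-My\|^2,\qquad S_\alpha=(I-M)^\top(I-M)+\alpha I .$$

By [HT10, Thm. 10], LoRP selects from a finite list $\mathcal M$ a matrix $\hat M$ that minimizes

$$\inf_{\alpha>0}\mathrm{LR}^\alpha_M,\qquad\text{where}\quad \mathrm{LR}^\alpha_M=\tfrac n2\log(y^\top S_\alpha y)-\tfrac12\log\det S_\alpha .$$

Ties may be broken arbitrarily. The squared bias, variance and risk of $M$ are

$$B(M)=\|f-Mf\|^2,\qquad V(M)=\|M\|_F^2,\qquad R(M)=\mathbf E\|My-f\|^2=B(M)+V(M).$$

We compare the random variable $R(\hat M)$ with $R^*=\min_{M\in\mathcal M}R(M)$.

**Smoothers.** We call $M$ *averaging* if its entries are nonnegative and its row sums are at most 1. We call it *shrinking* if it is symmetric with eigenvalues in $[0,1]$. A *smoother* is a matrix of either kind. A smoother has $V(M)\le n$, and we define its *inflated risk* by

$$Q(M)=B(M)+V(M)\log\frac{en}{V(M)},\qquad Q^*=\min_{M\in\mathcal M}Q(M).$$

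The second term is 0 if $V(M)=0$. The function $v\log(en/v)$ increases on $[0,n]$, and its slope is at least 1 on $[0,n/e]$. Hence

$$Q^*\le R^*\log(en/R^*)\qquad\text{if } R^*\le n/e. \tag{1}$$

**Assumptions.** Fix a constant $K\ge3$.

- **(A)** The $\epsilon_i$ are independent, with mean 0, variance 1 and $\mathbf E\exp(\epsilon_i^2/K^2)\le2$. Moreover, $n/K\le\|f\|^2\le Kn$.
- **(S)** Every $M\in\mathcal M$ is a smoother and, with $a=\operatorname{tr}M/n$,
$$\|M\|\le K,\qquad a\le1-1/K,\qquad \operatorname{tr}M\le K\|M-aI\|_F^2 .$$

The condition on $f$ plays the role of Assumption (A) in [HT10]. To check (S), note that $\|M-aI\|_F^2=V(M)-a\operatorname{tr}M$. The symbol $\lesssim$ hides constants that depend only on $K$.

**Example 1 (kNN).** Take distinct design points in $\mathbb R^d$ and $2\le k\le n$. Each point counts as its own first neighbor. The kNN matrix $M_k$ is averaging, and $\operatorname{tr}M_k=V(M_k)=n/k$, so both trace conditions hold. By Stone's cone argument [Sto77], a point is among the $k$ nearest neighbors of at most $\gamma_dk$ points, where $\gamma_d$ depends only on $d$ and $\gamma_1=2$. The column sums of $M_k$ are thus at most $\gamma_d$, which gives $\|M_k\|\le\sqrt{\gamma_d}$. So (S) holds for every such design, with $K$ depending only on $d$. ♦

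**Example 2 (projections, kernels, splines).** Orthogonal projections of rank at most $n/2$ satisfy (S). Kernel regressors with nonnegative kernels are averaging, while ridge and spline regressors are shrinking. Smoothers of bounded norm satisfy (S) for some $K$ whenever $\operatorname{tr}M\le K'V(M)$ and $a\le1/(2K')$ for a constant $K'\ge1$. ♦

**Population loss rank.** Let $\psi(\lambda)=\lambda-1-\log\lambda\ge0$. For a positive definite matrix $\Omega$ with eigenvalues $\lambda_j$, put

$$\Psi(\Omega)=\sum_j\psi(\lambda_j)=\operatorname{tr}\Omega-n-\log\det\Omega .$$

We define the *population loss rank* as

$$C(M)=\inf_{c,\beta>0}\big\{\,cB(M)+\beta\|f\|^2+\Psi(cS_0+\beta I)\,\big\}. \tag{2}$$

For a fixed ratio $\alpha=\beta/c$, the minimum is attained at $c=n/\mathbf E[y^\top S_\alpha y]$ and equals

$$C_\alpha(M)=n\log\big(\mathbf E[y^\top S_\alpha y]/n\big)-\log\det S_\alpha .$$

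**Lemma 3 (LoRP nearly minimizes $C$).** *Assume (A) and (S). There is $K_1=K_1(K)$ such that, for $1\le t\le n/K_1$, with probability at least $1-8|\mathcal M|e^{-t}$,*

$$C(\hat M)\le(1+\eta)\min_{M\in\mathcal M}C(M)+K_1t/\eta\qquad\text{for all }\eta\in(0,1).$$

**Proof.** We use the sub-Gaussian tail bound and the Hanson–Wright inequality [RV13]. For a fixed vector $v$ and a fixed matrix $T$, each of

$$|v^\top\epsilon|\lesssim\sqrt t\,\|v\|,\qquad |\epsilon^\top T\epsilon-\operatorname{tr}T|\lesssim\sqrt t\,\|T\|_F+t\|T\| \tag{3}$$

fails with probability at most $2e^{-t}$.

Given $M$ and $\alpha$, take the optimal $c$ above. Put $\beta=c\alpha$, $\Omega=cS_\alpha$ and $Z=y^\top\Omega y-\|\epsilon\|^2$. Then $\mathbf EZ=0$ and

$$2\,\mathrm{LR}^\alpha_M-n\log\|\epsilon\|^2=C_\alpha(M)+n\log\big(1+Z/\|\epsilon\|^2\big). \tag{4}$$

We have $f^\top\Omega f+\operatorname{tr}\Omega=n$ and $\operatorname{tr}S_0\ge n(1-a)^2\ge n/K^2$. So $c\le K^2$, $\beta\le1$ and $\|\Omega\|\lesssim1$. On bounded intervals $(\lambda-1)^2\lesssim\psi(\lambda)$, and therefore

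$$H:=f^\top\Omega f+\|\Omega-I\|_F^2\lesssim\min\{C_\alpha(M),\,n\}.$$

Let $S^\circ=S_0-(\operatorname{tr}S_0/n)I$ and write $\Omega-I=cS^\circ+bI$. Then $\|\Omega-I\|_F^2=c^2\|S^\circ\|_F^2+nb^2$, and

$$Z=2c\,f^\top S_0\epsilon+2\beta\,f^\top\epsilon+c\,\epsilon^\top S^\circ\epsilon+b\,(\|\epsilon\|^2-n).$$

Only the four coefficients depend on $\alpha$. Apply (3) to the four random variables, for every $M\in\mathcal M$. Each of $c\|S_0f\|$, $\beta\|f\|$, $c\|S^\circ\|_F$ and $|b|\sqrt n$ is $\lesssim\sqrt H$, and $c\|S^\circ\|\lesssim1$. So with the stated probability, $|Z|\lesssim\sqrt{tH}+t$ for all $M$ and all $\alpha$.

For large $K_1$, the same event gives $\|\epsilon\|^2\ge n/2$ and $|Z|\le n/4$. The last term of (4) then has absolute value at most

$$4|Z|\le\tfrac\eta3C_\alpha(M)+O(t/\eta).$$

Take infima over $\alpha$ in (4), and compare $\hat M$ with a minimizer of $C$. Since $(1+\eta/3)/(1-\eta/3)\le1+\eta$, the claim follows. ∎

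## 3 A Lower Bound for All Loss-Based Rules

We first define the rules that use the same information as LoRP. We then construct pairs of smoothers that these rules cannot distinguish.

**Definition 4 (loss-based rule).** *A loss-based rule receives the design, the response $y$, and the function $\mathrm{Loss}_M:\mathbb R^n\to\mathbb R$ for each entry $M$ of the list. It returns a position in the list. It may randomize, and it may know $f$ and the noise distribution.*

LoRP is loss-based. It remains so if volume is replaced by another measure on the fictitious responses, or if $\alpha$ is any function of $y$ and the loss functions. This includes the efficient choice of $\alpha$ in [HT10, Thm. 14], which depends only on $n$ and the nullity of $S_0$. Permutation tests that use the training loss as their statistic are also loss-based.

**Example 5 (a regressogram and its twin).** Partition the design into $p$ cells with at least two points each. The *regressogram* $P$ replaces each response by the mean of its cell. It is an averaging projection with $V(P)=p$.

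Order each cell and call its responses $y_1,\dots,y_s$. Let $\bar y_i$ be the mean of the first $i$ of them. The *twin* $\tilde P$ is the running average

$$\hat y_1=y_1,\qquad \hat y_i=\Big(1-\sqrt{\tfrac{i-1}{i}}\Big)\,y_i+\sqrt{\tfrac{i-1}{i}}\;\bar y_{i-1}\quad(2\le i\le s).$$

Its weights are nonnegative and sum to 1. Adding the $i$th response raises the sum of squares about the mean by $\frac{i-1}{i}(y_i-\bar y_{i-1})^2=(y_i-\hat y_i)^2$. Summing over $i$ and over the cells gives

$$\mathrm{Loss}_{\tilde P}(y)=\mathrm{Loss}_P(y)\qquad\text{for all }y\in\mathbb R^n. \tag{5}$$

In particular $B(\tilde P)=B(P)$. The first row of a cell has squared norm 1. For $i\ge2$, the $i$th row has $i-1$ off-diagonal entries equal to $1/\sqrt{i(i-1)}$, so its squared norm is at least $1/i$. Hence

$$V(\tilde P)\ \ge\ \sum_{\text{cells}}\ \sum_{i=1}^s\frac1i\ \ge\ \sum_{\text{cells}}\log(s+1). \tag{6}$$

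The twin satisfies (S) with $K=3$. Indeed, (5) gives $\|I-\tilde P\|=1$, so $\|\tilde P\|\le2$. In each cell, one diagonal entry equals 1 and the others are below $1/3$, so $a\le2/3$. Taking traces of the quadratic forms in (5) gives $V(\tilde P)=2\operatorname{tr}\tilde P-p\ge\operatorname{tr}\tilde P$. Thus $\|\tilde P-aI\|_F^2\ge\frac13\operatorname{tr}\tilde P$. ♦

Call a regressogram with $p\le n/2$ cells *balanced* if every cell has $\lfloor n/p\rfloor$ or $\lceil n/p\rceil$ points. Lists may contain repetitions.

**Theorem 6 (lower bound for loss-based rules).** *Fix any $f$, any noise as in (A), an integer $J\ge2$, and balanced regressograms $P_1,\dots,P_r$ with $p_1,\dots,p_r$ cells. For every loss-based rule there is a list of $Jr$ averaging smoothers with the following properties. It satisfies (S) with $K=3$, contains all $P_i$, and has $R^*=\min_iR(P_i)$. With probability at least $1-1/J$, the rule selects a smoother of risk at least*

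$$\min_i\big\{B(P_i)+p_i\log(n/p_i)\big\}. \tag{7}$$

*If $Q^*=o(n)$, then (7) equals $(1-o(1))Q^*$.*

**Proof.** Index the positions by pairs $(i,j)$ with $i\le r$ and $j\le J$. For $h\le J$, let the list $\mathcal M_h$ have $P_i$ at position $(i,h)$ and $\tilde P_i$ at all other positions $(i,j)$.

By (5), the rule receives the same input for each of these $J$ lists. So the distribution of its output $(\hat\imath,\hat\jmath)$ does not depend on $h$. Choose $h$ with $\mathbf P(\hat\jmath=h)\le1/J$. On $\mathcal M_h$, the rule selects a twin with probability at least $1-1/J$. Every cell of $P_i$ has $s+1>n/p_i$, so (6) gives (7).

A twin has the same bias as its regressogram and at least its variance. Hence $R^*=\min_iR(P_i)$ and $Q^*=\min_iQ(P_i)$. In particular, (7) is at most $Q^*$, and its minimizer satisfies $p_i\log2\le Q^*$. If $Q^*=o(n)$, this gives $p_i=o(n)$, so (7) is at least $(1-o(1))Q(P_i)\ge(1-o(1))Q^*$. ∎

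The bound holds for each $f$ separately, even if the rule knows $f$.

## 4 Optimality of LoRP among Loss-Based Rules

In this section we show that LoRP attains the bound of Theorem 6. We prove a matrix inequality, use it to place $C$ between $R$ and $Q$, and then apply Lemma 3.

**The loss controls the variance.** Call a real square matrix $L$ *of Laplace type* if one of the following holds:

- (i) its off-diagonal entries are nonpositive and its row sums are nonnegative;
- (ii) it is symmetric positive semidefinite.

If $M$ is a smoother, every positive multiple of $I-M$ is of Laplace type.

**Lemma 7 (variance bound).** *For each $\eta\in(0,1)$ there is $\beta_0>0$, depending only on $\eta$, such that for every $n$, every $n\times n$ matrix $L$ of Laplace type and every $\beta\in(0,\beta_0]$,*

$$\Psi(L^\top L+\beta I)\ \ge\ (1-\eta)\,\|I-L\|_F^2-\eta\,n\beta .$$

**Proof.** Put $N=I-L$ and $V=\|N\|_F^2$. For complex $z$ let $T_z=(I-zN)^*(I-zN)$ and

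$$u(z)=|z|^2V-\Psi(T_z+\beta I)=\log\det(T_z+\beta I)+2\operatorname{Re}(z)\operatorname{tr}N-n\beta .$$

We have to show that $u(1)\le\eta(V+n\beta)$.

The first expression gives $u(z)\le|z|^2V$. Next, apply the Cauchy–Binet formula to the matrix obtained by stacking $I-zN$ on $\sqrt\beta I$. It shows that the positive number $\det(T_z+\beta I)$ is a sum of squared moduli of polynomials in $z$. Hence $u$ is continuous and subharmonic on $\mathbb C$.

We bound $u$ on a real segment ending just before 1, and then transfer the bound to 1. Set

$$\delta=(\eta/9)^2,\qquad\gamma=1-\delta,\qquad\theta=\eta\delta^2/2 .$$

*Step 1: a scalar inequality.* Choose $\lambda_0\in(0,1-\theta)$ with $\theta\psi(\lambda_0)\ge\log(1/\theta)$, and put $\beta_0=\theta\lambda_0\psi(1-\theta)$. For $0<\beta\le\beta_0$ and all $\lambda>0$,

$$\log(1+\beta/\lambda)-\beta\ \le\ \theta\beta/\lambda+\theta\psi(\lambda). \tag{8}$$

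There are three cases. If $\lambda\ge1-\theta$, the left side is at most $\beta(1-\lambda)/\lambda\le\theta\beta/\lambda$. If $\lambda_0<\lambda<1-\theta$, it is at most $\beta_0/\lambda_0\le\theta\psi(\lambda)$. If $\lambda\le\lambda_0$, use $\log(1+w)\le\theta w+\log(1/\theta)$ with $w=\beta/\lambda$.

*Step 2: the real segment.* For $0\le x\le\gamma$ let $W=I-xN=(1-x)I+xL$. We claim that $\det W>0$ and

$$\log\det W\le\operatorname{tr}W-n,\qquad\|W^{-1}\|_F^2\le n/\delta^2. \tag{9}$$

In case (ii), $W$ is symmetric with eigenvalues at least $\delta$, and the claim is immediate.

In case (i), $W$ has nonpositive off-diagonal entries and row sums at least $\delta$. Write $W=D(I-X)$, where $D$ is the diagonal of $W$. Then $X$ is entrywise nonnegative with row sums below 1, so

$$\det(I-X)=\exp\Big(-\sum_{s\ge1}\tfrac1s\operatorname{tr}X^s\Big)\in(0,1].$$

Thus $\log\det W\le\log\det D\le\operatorname{tr}W-n$. Also $W^{-1}=\sum_{s\ge0}X^sD^{-1}$ is entrywise nonnegative. Since $W\mathbf 1\ge\delta\mathbf 1$, its row sums are at most $1/\delta$. This proves (9).

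Let $\lambda_j$ be the eigenvalues of $T_x=W^\top W$, and put $\ell=-2x\operatorname{tr}N-\log\det T_x$. By (9), $\ell\ge0$ and $\sum_j1/\lambda_j\le n/\delta^2$. Moreover $\sum_j\psi(\lambda_j)=x^2V+\ell$. Now (8) gives

$$u(x)=-\ell+\sum_j\big[\log(1+\beta/\lambda_j)-\beta\big]\le-\ell+\frac{\theta n\beta}{\delta^2}+\theta(V+\ell)\le\frac\eta2\,(V+n\beta). \tag{10}$$

*Step 3: from the segment to the point 1.* Let $\mathcal U$ be the disk $|z-\gamma|<\frac12$ with the slit $(\gamma-\frac12,\gamma]$ removed. It contains 1. The principal root $\sqrt{2(z-\gamma)}$ maps $\mathcal U$ onto the right half of the unit disk. Therefore

$$\omega(z)=\tfrac4\pi\operatorname{Re}\arctan\sqrt{2(z-\gamma)}$$

is harmonic and nonnegative on $\mathcal U$. It tends to 1 at every point of the boundary circle other than $\gamma-\frac12$.

On that circle $|z|\le\frac32$, so $u\le\frac94V$. On the slit we have (10). Hence the bounded subharmonic function

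$$u-\tfrac\eta2(V+n\beta)-\tfrac94V\omega$$

has nonpositive upper limit at all boundary points of $\mathcal U$, with at most one exception. For subharmonic functions that are bounded above on a bounded domain, the maximum principle allows finitely many exceptional boundary points [Ran95, Sec. 3.6]. So this function is nonpositive on $\mathcal U$.

Finally, $\omega(1)=\frac4\pi\arctan\sqrt{2\delta}\le2\sqrt\delta=2\eta/9$. This gives $u(1)\le\frac\eta2(V+n\beta)+\frac\eta2V$, as required. ∎

**Proposition 8 (risk, loss rank, inflated risk).** *Assume (A) and (S). For each $\eta\in(0,1)$ there is $\tau=\tau(\eta,K)>0$ such that for all $M\in\mathcal M$:*

- *(a) if $C(M)\le\tau n$, then $R(M)\le(1+\eta)C(M)$;*
- *(b) if $V(M)\le\tau n$, then $C(M)\le(1+\eta)Q(M)$.*

**Proof.** (a) Take any $c,\beta$ for which the expression in (2) has a value $F\le2\tau n$. Then $\beta\le F/\|f\|^2\le2K\tau$. Fix $\eta'\in(0,1/K]$, and put $L=\sqrt c\,(I-M)$ and $N=I-L$. For small $\tau$, Lemma 7 applies with $\eta'$ and yields

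$$F\ge B(N)+\beta\|f\|^2+(1-\eta')V(N)-\eta'n\beta\ge(1-\eta')R(N).$$

It remains to undo the rescaling by $\sqrt c$. The matrix $\bar M=(M-aI)/(1-a)$ has trace zero. With $\bar R=R(\bar M)$, we therefore have, for every real $s$,

$$R\big(sI+(1-s)\bar M\big)=ns^2+(1-s)^2\bar R\ \ge\ \frac{n\bar R}{n+\bar R}. \tag{11}$$

The matrix $N$ is of this form, with $1-s=\sqrt c\,(1-a)$. Writing $F'=F/(1-\eta')$, we obtain $\bar R\le F'/(1-F'/n)$.

The matrix $M$ is also of this form, with $s=a\in[0,1)$. By (S), $na\le K\|M-aI\|_F^2\le K\bar R$. So the identity in (11) gives

$$R(M)\le na^2+\bar R\le\bar R\,(1+K^2\bar R/n).$$

Choosing first $\eta'$ and then $\tau$ small, we get $R(M)\le(1+\eta)F$. Now let $F$ decrease to $C(M)$.

(b) Define $s_0\in(0,1)$ by $(1+\eta/2)(1-s_0)^2=1$. For all sufficiently small $\beta$ and all $s\ge0$,

$$\psi(s^2+\beta)\le\beta+(1+\tfrac\eta2)(1-s)^2\log(1/\beta). \tag{12}$$

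For $s<s_0$ this follows from $\psi(s^2+\beta)\le\beta+\log(1/\beta)$. For $s\ge s_0$ it follows from $\psi(s^2+\beta)\le\beta+\psi(s^2)$, because $\psi(s^2)/(1-s)^2$ is bounded on $[s_0,\infty)$.

Let $s_j$ be the singular values of $I-M$, and let $V=V(M)$. Since $\sum_js_j\ge\operatorname{tr}(I-M)$,

$$\sum_j(1-s_j)^2\le n-2\operatorname{tr}(I-M)+\|I-M\|_F^2=V .$$

If $V>0$, take $c=1$ and $\beta=V/n$ in (2). By (12),

$$C(M)\le B(M)+(K+1)V+(1+\tfrac\eta2)V\log(n/V),$$

which is at most $(1+\eta)Q(M)$ for small $\tau$. If $V=0$, take $c=1$ and let $\beta\to0$. ∎

**Theorem 9 (oracle inequality for LoRP).** *Assume (A) and (S), and let $\eta\in(0,1)$. There are $\tau,K_2>0$, depending only on $\eta$ and $K$, such that the following holds. If $Q^*\le\tau n$ and $1\le t\le\tau n$, then with probability at least $1-8|\mathcal M|e^{-t}$,*

$$R(\hat M)\ \le\ (1+\eta)\min_{M\in\mathcal M}\Big\{B(M)+V(M)\log\frac{en}{V(M)}\Big\}+K_2t .$$

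*In particular, if $|\mathcal M|\le n^{O(1)}$, $R^*\to\infty$ and $R^*=o(n)$, then*

$$R(\hat M)\le(1+o_{\mathrm P}(1))\,R^*\log(n/R^*).$$

**Proof.** Choose $\eta'$ with $(1+\eta')^3=1+\eta$. A minimizer of $Q$ has $V\le Q^*\le\tau n$. For small $\tau$, Proposition 8(b) and Lemma 3 give, with the stated probability,

$$C(\hat M)\le(1+\eta')^2Q^*+K_1t/\eta' .$$

After decreasing $\tau$, the right side is small enough for Proposition 8(a) to apply to $\hat M$ with $\eta'$. This proves the first claim.

For the second, use (1) and take $t=\log(n|\mathcal M|)=O(\log n)$. The remainder is negligible, because $\log n=\log R^*+\log(n/R^*)=o\big(R^*\log(n/R^*)\big)$. ∎

**Corollary 10 (LoRP is minimax among loss-based rules).** *Let $p=p_n$ be integers with $p\to\infty$ and $p=o(n)$. Consider the problems that satisfy (A), (S), $|\mathcal M|\le n$ and $R^*=p$. On every sequence of such problems, the risk ratio of LoRP is at most $(1+o_{\mathrm P}(1))\log(n/p)$. For every loss-based rule there is such a sequence on which its risk ratio is at least $\log(n/p)$, with probability at least $1-1/n$.*

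**Proof.** The upper bound is Theorem 9. For the lower bound, apply Theorem 6 with $f=\mathbf 1$, standard Gaussian noise, $J=n$ and a single regressogram with $p$ cells. ∎

**Example 11 (a straight line).** Let $x_i=f_i=i/n$. For each $p\le n/2$ take a balanced regressogram whose cells consist of consecutive points. Its squared bias is of order $n/p^2$, so the best risk per observation is of order $n^{-2/3}$. On the lists of Theorem 6 with $J=n$, every loss-based rule can be forced to the slower rate $(\log n/n)^{2/3}$. On all these lists LoRP attains that rate, with the same leading constant. ♦

## 5 Nearest Neighbors Regression

The twins of Section 3 were built to be confused with regressograms. One might hope that LoRP does better on the kNN class, which contains no such pairs. We show that in the worst case it does not. We then compute its exact inefficiency on the grid. We abbreviate $B(M_k)$ by $B(k)$, and likewise for $R$, $Q$ and $C$.

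**kNN on a clustered design.** Each isolated cluster contributes a null vector to $S_0$, and LoRP charges a logarithm for it. The following design has many clusters of about the optimal neighborhood size. It also offers a larger value of $k$ whose bias is slightly below that charge.

**Theorem 12 (worst case for kNN).** *Let $m=m_n$ be integers with $m\to\infty$ and $m=o(n)$. Let the noise be as in (A), and let $\mathcal M=\{M_k:2\le k\le n\}$. There are distinct design points in $\mathbb R$ and vectors $f\in[-1,1]^n$ with $\|f\|^2\ge n/2$ such that*

$$R^*=(1+o(1))\frac nm,\qquad\frac{R(\hat k)}{R^*}=(1+o_{\mathrm P}(1))\log m ,$$

*where $\hat k$ is the choice of LoRP.*

**Proof.** Fix $\rho\in(0,1/10)$, let $n$ be large, and put

$$q=\lceil m/\rho\rceil,\qquad m'=\lceil(1+\rho)m\rceil,\qquad k_1=m+2q,\qquad\Lambda=\tfrac nm\log m .$$

*The design.* A *block* consists of the five groups below. The points of a group are distinct and lie within $1/10$ of its position. The number $b\in(0,1)$ is chosen later.

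| group | $G_0$ | $G_1$ | $G_2$ | $G_3$ | $G_4$ |
|---|---|---|---|---|---|
| position | $0$ | $-10$ | $11$ | $-12$ | $13$ |
| number of points | $m$ | $q$ | $q$ | $11q$ | $2q$ |
| value of $f$ | $0$ | $1$ | $b-1$ | $1$ | $b-1$ |

A block has at most $16q$ points. Place $g=\lfloor\rho n/(16q)\rfloor$ blocks at spacing 100.

At least $(1-\rho)n$ points remain, and we set $f=1$ on them. Divide them into clusters of size $m'$, adding the remainder to the last cluster. Put the clusters within $1/10$ of consecutive integers, at distance more than $n$ from all blocks. Their number $p$ satisfies $(1-2\rho)n/m\le p\le n/m$. Assumption (A) holds, and so does (S) by Example 1.

*The bias.* For $k\le k_1$, the neighbors of a point in $G_1\cup G_3$ stay in that set. The same is true of $G_2\cup G_4$ and of the union of the clusters. Since $f$ is constant on each of these sets, only points of the groups $G_0$ can be biased. In particular $B(k)=0$ for $k\le m$.

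A point of $G_0$ meets the groups of its block in the order $G_0,G_1,\dots,G_4$. Let $h_k$ be the mean of $f$ over its $k$ nearest neighbors.

- For $m'\le k\le m+q$, we have $h_k=1-m/k\ge\rho/2$.
- While $G_2$ is added, $h_k$ decreases to $h_{k_1}=bq/k_1$.
- While $G_3$ is added, $h_k$ increases.
- While $G_4$ is added, $h_k\ge9/16$.
- For larger $k$, the neighbors are consecutive design points. They comprise $j\ge1$ whole blocks, parts of at most two further blocks, and possibly cluster points. The sum of $f$ is at least $9q$ over a whole block and at least $-3q$ over a part. Hence $h_k\ge(9j-6)/(16(j+2))\ge1/16$.

So if $b\le\rho$, then $h_k\ge bq/k_1$ for all $k\ge m'$, and

$$B(k)\ge B(k_1)=gm\,(bq/k_1)^2\qquad\text{for all }k\ge m'. \tag{13}$$

Choose $b$ so that $B(k_1)=(1-4\rho)\Lambda$. For fixed $\rho$, the number $gm$ is of order $n$, while $q/k_1\ge1/3$ and $\Lambda=o(n)$. Thus $b\to0$, and (13) applies. Since $V(M_k)=n/k$, it follows that $n/m'\le R^*\le n/m$.

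*The choice of LoRP.* For $k\le m'$, the indicator vector of each cluster lies in the kernel of $I-M_k$. So $cS_0+\beta I$ has at least $p$ eigenvalues equal to $\beta$, and

$$C(k)\ge\inf_{\beta>0}\{\beta\|f\|^2+p\,\psi(\beta)\}=p\log\big(1+\|f\|^2/p\big)\ge(1-2\rho-o(1))\Lambda .$$

On the other hand, $2m/\rho\le k_1=O(m)$, so Proposition 8(b) gives

$$C(k_1)\le(1+o(1))\Big[(1-4\rho)\Lambda+\frac n{k_1}\log(ek_1)\Big]\le(1-3\rho)\Lambda .$$

Apply Lemma 3 with $t=2\log n=o(\Lambda)$. With probability tending to one we get $\hat k>m'$, and then $R(\hat k)\ge(1-4\rho)\Lambda$ by (13).

Letting $\rho\to0$ sufficiently slowly proves the formula for $R^*$ and the lower bound on the ratio. The upper bound is Theorem 9. ∎

**kNN on the one-dimensional grid.** For the circular grid, Hutter and Tran [HT10, Sec. 10] found that the complexity term of LoRP is governed by the constant

$$c^1_{\infty\infty}=-\frac1\pi\int_{-\infty}^\infty\log\Big(1-\frac{\sin\xi}\xi\Big)d\xi\approx3.202 .$$

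The same constant determines the inefficiency. The improper integrals of $\sin\xi/\xi$ and of its square both equal $\pi$, so

$$\kappa:=\frac1\pi\int_{-\infty}^\infty\psi\Big(\big(1-\tfrac{\sin\xi}\xi\big)^2\Big)d\xi=2c^1_{\infty\infty}-1\approx5.40 .$$

**Theorem 13 (exact inefficiency on the grid).** *Let $x_i=i/n$ with the circular metric. Let $f_i=\phi(i/n)$, where $\phi$ is a fixed non-constant, 1-periodic, twice continuously differentiable function. Let the noise be as in (A), and let $\mathcal M=\{M_k:3\le k\le n,\ k\text{ odd}\}$. If $k^*$ minimizes the risk and $\hat k$ is the choice of LoRP, then in probability*

$$\frac{\hat k}{k^*}\to\kappa^{1/5}\approx1.40,\qquad\frac{R(\hat k)}{R^*}\to\frac{\kappa+4}{5\kappa^{1/5}}\approx1.34 .$$

**Proof.** Assumptions (A) and (S) hold for large $n$ and a suitable $K$. In this proof constants may depend on $\phi$. The eigenvalues of the symmetric circulant $M_k$ are $\mu_0=1$ and

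$$\mu_l=\frac1k\sum_{|j|<k/2}\cos\frac{2j\xi_l}k=\frac{\sin\xi_l}{k\sin(\xi_l/k)},\qquad\xi_l=\frac{\pi lk}n,\quad-\tfrac n2<l\le\tfrac n2,\quad l\ne0 .$$

The second formula gives $|\mu_l|\le\pi/(2|\xi_l|)$. For $|\xi_l|\le\pi$, the first gives $1-\mu_l\gtrsim\xi_l^2$. Together these imply

$$1-\mu_l\gtrsim\min\{1,\xi_l^2\},\qquad\psi\big((1-\mu_l)^2\big)\lesssim\log(1+\xi_l^{-2}). \tag{14}$$

*Localization.* If $k\to\infty$ and $k=o(n)$, Taylor expansion gives

$$B(k)=(1+o(1))\,\Gamma k^4/n^3,\qquad\Gamma=\tfrac1{576}\int_0^1\phi''(x)^2\,dx>0 .$$

Applying (14) to one non-vanishing Fourier coefficient of $\phi$ with $l\ne0$ shows that $B(k)\gtrsim k^4/n^3$ for all $k$ in the list. Hence $R^*$ is of order $n^{1/5}$, and $k^*=(1+o(1))(n^4/4\Gamma)^{1/5}$. By Theorem 9, with probability tending to one, $\hat k$ lies in $[n^{0.7},n^{0.9}]$.

*The criterion.* We claim that along every sequence of $k$ in this range, and hence uniformly over it,

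$$C(k)=(1+o(1))\big(\Gamma k^4/n^3+\kappa n/k\big). \tag{15}$$

For the upper bound take $c=1$ and $\beta=1/n$ in (2). This gives

$$C(k)\le B(k)+O(\log n)+\sum_{l\ne0}\psi\big((1-\mu_l)^2\big).$$

The points $\xi_l$ have spacing $\pi k/n\to0$, and $\mu_l\to\sin\xi/\xi$ when $\xi_l\to\xi\ne0$. The majorant in (14) is integrable and decreasing in $|\xi|$. By dominated convergence, the sum is $(\kappa+o(1))n/k$.

For the lower bound take $c,\beta$ that come within 1 of the infimum in (2). The value is $o(n)$, so $\beta\to0$. Since $\sum_l\mu_l^2=n/k=o(n)$, all but $o(n)$ of the $\mu_l$ are $o(1)$. So $\Psi(cS_0+\beta I)=o(n)$ forces $c\to1$. Fatou's lemma now gives $\liminf\frac kn\Psi(cS_0+\beta I)\ge\kappa$, which proves (15).

*Minimization.* Write $k=sk^*$. Up to factors $1+o(1)$,

$$C(k)=\frac n{k^*}\Big(\frac{s^4}4+\frac\kappa s\Big),\qquad R(k)=\frac n{k^*}\Big(\frac{s^4}4+\frac1s\Big).$$

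The first bracket has its unique minimum at $s=\kappa^{1/5}$, and diverges as $s\to0$ or $s\to\infty$. Lemma 3 with $t=2\log n$ therefore gives $\hat k/k^*\to\kappa^{1/5}$. Inserting this into the second formula and dividing by its value at $s=1$ gives the risk ratio. ∎

## 6 Conclusion and Outlook

Under (A) and (S), with polynomially many candidates and $1\ll R^*\ll n$, selecting a smoother from its loss function alone costs a factor $(1+o(1))\log(n/R^*)$ in the worst case. LoRP achieves this factor. The efficiency theorem for projections in [HT10] therefore has no extension to all smoothers by any loss-based rule. For kNN, the bound for LoRP is sharp over designs, and LoRP stays inefficient even on the regular grid.

**Signed weights.** Some restriction such as nonnegativity or symmetry is needed. Let $n\ge4$ be even, let $P$ be the global mean, and let $U$ be block diagonal with $60^\circ$ rotations as blocks. Then $M=I-U(I-P)$ has the same loss function as $P$. It has $\operatorname{tr}M=(n+1)/2$ and $V(M)=n$, and it satisfies the three inequalities in (S). For $f=\mathbf 1$, the argument of Theorem 6 forces any loss-based rule to risk $n$ with probability at least $1-1/J$, although $R^*=1$.

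**The trace condition.** The last inequality in (S) cannot simply be dropped either. The smoothers $M$ and $(I+M)/2$ have proportional losses and hence equal loss ranks. The second always has variance at least $n/4$.

**Open questions.** Our results concern squared loss, constant noise variance, and risk at the design points. The alternative regularizer $\alpha\|My\|^2$ mentioned in [HT10] uses the fitted values, so it is not loss-based and Theorem 6 does not apply to it. The twin construction is also specific to squared loss. We do not know whether this regularizer, or another loss, improves the worst-case factor.

## Appendix: List of Abbreviations and Notations

- kNN = $k$ nearest neighbors.
- LoRP = Loss Rank Principle.
- $\mathcal M$, $\hat M$ = list of candidates, and the choice of LoRP.
- $S_\alpha$ = matrix of the regularized loss.
- $B$, $V$, $R$ = squared bias, variance and risk, summed over the design.
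- $Q$ = inflated risk $B+V\log(en/V)$.
- $R^*$, $Q^*$ = minima of $R$ and $Q$ over $\mathcal M$.
- $C$ = population loss rank (2).
- $\psi$, $\Psi$ = the function $\lambda-1-\log\lambda$, and its sum over eigenvalues.
- $P$, $\tilde P$ = a regressogram and its twin.
- $\log$ = natural logarithm.
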